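\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\Min}{m_{\mathrm{in}}}
\newcommand{\Mout}{m_{\mathrm{out}}}
\newcommand{\Fid}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On the optimal capacity of quantum networks\\ for storing Gaussian-encoded patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When binary patterns are encoded in Gaussian wave packets of width $\sigma$, the storage capacity of the continuous variable quantum perceptron decays as $\sigma^{-2}$. It has been asked whether more layers, superpositions and entanglement can do better. Here we answer this question for biased random patterns and for all architectures at once. If a network with $N$ inputs keeps its weights in $N$ bits, no quantum processing improves on the order $\sigma^{-2}$. If it keeps them in $N$ qubits, the optimal capacity decays only as $1/\log\sigma$. We find the exact leading constant and show that a single neuron attains it. The memory needed per pattern is thus exponentially smaller with quantum weights. This advantage disappears if the input modes are measured one by one before they meet the weights. The same neuron also restores the divergence of the capacity for strongly biased patterns. The proofs do not use the replica method.
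\end{abstract}

\section{Introduction}

A basic figure of merit of a neural network is the number of random associations that it can memorize. For a perceptron with $N$ inputs this number is $\alpha_cN$, with a storage capacity $\alpha_c$ known from the works of Cover and Gardner~\cite{Cover,G88}. Whether quantum hardware can raise it has been examined in several models~\cite{GKL,UO,Pseudo}. Larger values have been reported but, as discussed in Ref.~\cite{Pseudo}, they come from the activation function or from a sign ambiguity of the readout, not from a quantum resource.

In the continuous variable perceptron of Ref.~\cite{BMM}, each component of a pattern is the centre of a Gaussian wave packet of width $\sigma$. Benatti, Gramegna, Mancini and Nwemadji~\cite{BGMN}, extending Ref.~\cite{BGM}, computed its capacity by the replica method for patterns of bias $\Min$, targets of bias $\Mout$ and error probability at most $\epsilon$. The encoding acts as an extra margin $\sigma\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the normal distribution function. Hence the capacity decays as $\sigma^{-2}$, and it stays finite when $\Min=\Mout\to1$, where Gardner's diverges. These authors concluded that advantages due to superposition and entanglement should be sought in multi-layer networks.

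Here we keep their encoding, their random patterns and their storage condition, and optimize over all quantum networks with a weight register of a given size. If the register consists of $N$ bits, the optimal capacity is still of order $\sigma^{-2}$, whatever the depth, the gates and the measurement. If it consists of $N$ qubits, we prove that
\begin{equation}\label{headline}
\alpha_c^Q=\frac{1+o(1)}{\Big(1-\sqrt{1-(1-\Mout^2)(1-2\epsilon)^2}\Big)\,\log_2\sigma^2}\ ,\qquad\sigma\to\infty\ .
\end{equation}
A pattern therefore costs of order $\sigma^2$ bits, but only of order $\log\sigma$ qubits. One output qubit coupled to operator-valued weights attains~\eqref{headline}, so hidden layers give nothing more at leading order. The gain also needs coherent inputs: if the modes are first measured one by one, the order $\sigma^{-2}$ returns even with quantum weights.

The saving of memory descends from quantum fingerprinting~\cite{BCWW}, in particular from its version with few photons in many modes~\cite{AL}. There too, an exponential saving requires both messages to be quantum~\cite{GRW}. Weights carried by a single photon were proposed in Ref.~\cite{Ronc}. Memory advantages for learning from classical data are proved in Refs.~\cite{Zhao,Chat}, and the latter also reads a register by making one of its directions interfere with a reference level. Classical lower bounds on memorization from strong data processing appear in Refs.~\cite{Brown,FKL}. These works do not determine the capacity for an extensive number of non-orthogonal patterns. To our knowledge, Eq.~\eqref{headline} is the first quantum advantage in Gardner's storage problem that holds against every classically parametrized quantum network and comes with a matching converse.

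\section{A continuous perceptron with quantum weights}\label{sec:model}

The training set consists of patterns $\xv^\mu\in\{\pm1\}^N$ and targets $\xi^\mu=\pm1$, $\mu=1,\dots,p$. All entries are independent, with
\[
\Pr(x_j^\mu=\pm1)=\frac{1\pm\Min}2\ ,\qquad \Pr(\xi^\mu=\pm1)=\pi_\pm=\frac{1\pm\Mout}2\ ,\qquad |\Min|,|\Mout|<1\ .
\]
We write $y_j=(x_j-\Min)/\sqrt{1-\Min^2}$ and $y^U=\prod_{j\in U}y_j$. As in Ref.~\cite{BGMN}, the network receives one copy of
\[
|\Psi_{\xv}\rangle=\bigotimes_{j=1}^N|\psi_{x_j}\rangle\ ,\qquad
\psi_x(q)=(2\pi\sigma^2)^{-1/4}e^{-(q-x)^2/4\sigma^2}\ .
\]
Two parameters, both of order $\sigma^{-2}$ for large $\sigma$, describe the encoding:
\[
\eta=1-|\langle\psi_+|\psi_-\rangle|^2=1-e^{-1/\sigma^2}\ ,\qquad \bar n=\frac{1-\Min^2}{4\sigma^2}\ .
\]
The annihilation operators $a_j=(q_j-\Min)/2\sigma+\sigma\,\partial/\partial q_j$ satisfy $a_j|\Psi_{\xv}\rangle=\sqrt{\bar n}\,y_j|\Psi_{\xv}\rangle$, so $\bar n$ is the mean number of photons per mode.

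A \emph{network} with a register of $B$ qubits is an operator $0\le M\le1$ on the tensor product of the input space and $\mathbb C^{2^B}$. It is fixed before the training set is drawn. Training means choosing a state $\rho$ of the register. The answer on input $\xv$ is then $+1$ with probability
\begin{equation}\label{F}
\tr\rho F(\xv)\ ,\qquad F(\xv)=\langle\Psi_{\xv}|M|\Psi_{\xv}\rangle\ .
\end{equation}
Every circuit that ends in a binary measurement has this form. Only the register is counted, while gates and ancillas that do not depend on the training set are free. We compare three classes.
\begin{itemize}
\item[$Q$:] There is no restriction.
\item[$C$:] The weights are classical: $\rho$ is diagonal in a fixed basis, and $M$ is arbitrary. This includes any multi-layer quantum circuit whose trained parameters fit in $B$ bits, possibly random ones.
\item[$D$:] The input is detected first. Its modes are measured in turn, each by an arbitrary measurement that may depend on the earlier outcomes. The outcomes then select a measurement on the quantum register.
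\end{itemize}

The following neuron, of order $r=1$ or $r=2$, will turn out to be optimal. It has $d$ synapses, labelled by a family $E$ of $r$-element sets of inputs. For $r=1$ these are the first $d\le N$ singletons. For $r=2$ they are the edges of $L$ disjoint perfect matchings, with $L$ independent of $N$, so that $d=LN/2$ (one input is discarded if $N$ is odd). Each synapse is a bosonic mode $b_e$. We set $N_b=\sum_eb_e^\dagger b_e$ and $b(u)=\sum_eu_eb_e$ for $u\in\mathbb R^d$. An output qubit, with lowering operator $c=|0\rangle\langle1|$, starts in $|0\rangle$ and is measured after the unitary
\begin{equation}\label{neuron}
\mathcal U=\exp\Big[\frac\pi2\big(c^\dagger h-c\,h^\dagger\big)\Big]\ ,\qquad
h=\frac1{\sqrt{d\,\bar n^r}}\sum_{e\in E}b_e\prod_{j\in e}a_j^\dagger\ .
\end{equation}
The generator conserves $\sum_ja_j^\dagger a_j+rN_b$, so it is a direct sum of finite matrices. The register is the subspace $N_b\le k_0$. Up to rounding, it takes
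\begin{equation}\label{count}
\log_2\binom{d+k_0}{k_0}\le k_0\log_2\big[e\,(1+d/k_0)\big]\quad\text{qubits.}
\end{equation}

\begin{rem}
If $a_j^\dagger$ is replaced by $\sqrt{\bar n}\,y_j$ and $b_e$ by a number $w_e$, then $h$ becomes the usual local field $w\cdot v(\xv)$, with feature vector $v(\xv)=d^{-1/2}(y^e)_{e\in E}$. With operator weights, the input selects the mode $b(v(\xv))$ and $\mathcal U$ moves its content to the output qubit.
\end{rem}

\section{Derivation of the storage capacity}

\subsection{Gardner's problem for a finite register}

Fix $0<\epsilon<1/2$ and put $\delta=1-2\epsilon$. A network \emph{stores} the training set if there is one state $\rho$ for which every $\xv^\mu$ receives the answer $\xi^\mu$ with probability at least $1-\epsilon$. Let $B=\lfloor\lambda N\rfloor$ and $p=\lfloor\alpha N\rfloor$. The load $\alpha$ is \emph{achievable} if some sequence of networks stores the training set with probability tending to one as $N\to\infty$. The capacities $\alpha_c^Q$, $\alpha_c^C$ and $\alpha_c^D$ are the suprema of the achievable loads in the three classes. Limits in $\sigma$ or in the biases are always taken after $N\to\infty$.

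Both bounds on $\alpha_c^Q$ involve the following convex increasing function of $u\in[0,1]$:
\begin{equation}\label{nu}
\nu(u)=\min_{\substack{\theta_\pm\ge0\\ \theta_++\theta_-=\arcsin u}}\big(\pi_+\sin^2\theta_++\pi_-\sin^2\theta_-\big)=\frac{1-\sqrt{1-(1-\Mout^2)u^2}}2\ .
\end{equation}
To check the equality, write the bracket as $\frac12-\frac12\operatorname{Re}(\pi_+e^{2i\theta_+}+\pi_-e^{-2i\theta_-})$. This complex number has modulus $\sqrt{1-4\pi_+\pi_-u^2}$. For $u<1$ it is real and positive when $2\theta_-=\arg(\pi_-+\pi_+e^{2i\arcsin u})$. In particular, the optimal angles satisfy
\begin{equation}\label{centred}
\pi_+\sin2\theta_+=\pi_-\sin2\theta_-\ .
\end{equation}

\subsection{Free energy and upper bound}

To any network we associate the random Hamiltonian
\begin{equation}\label{H}
H=\sum_{\mu=1}^pX^\mu\ ,\qquad X^\mu=\frac{\xi^\mu}{\pi_{\xi^\mu}}F(\xv^\mu)\ .
\end{equation}
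By the law of large numbers and the bound $\|H\|\le p/\min\pi_\pm$, an achievable load requires
\begin{equation}\label{ground}
\E\max_\rho\tr\rho H\ge(\delta-o(1))\,p\ .
\end{equation}
The free energy $\ln\tr e^{\beta H}$, with $\beta$ of order $\ln\sigma$, plays the role of the logarithm of Gardner's volume. We estimate it by adding one pattern at a time. States dominated by a moderate multiple of the current Gibbs state cannot respond to the new pattern. Leaving them by a Bures angle $\theta$ costs a relative entropy of about $r\sin^2\theta\,\ln\sigma^2$, which leads to~\eqref{nu}. The details are in Appendix~\ref{appA}.

\begin{prop}\label{upper}
Fix $\Min,\Mout,\epsilon$, and for each $\sigma$ let $\alpha(\sigma)>0$ be achievable with register size $\lambda(\sigma)$. As $\sigma\to\infty$,
\[
\lambda/\alpha\ge(r-o(1))\,\nu(\delta)\log_2\sigma^2
\]
holds with $r=1$. It holds with $r=2$ if $\alpha\sigma^2\to\infty$.
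\end{prop}

\subsection{Learning rule and lower bound}

Choose $u\in(0,1)$ and let $\theta_\pm$ be optimal in~\eqref{nu}. Let $V$ be the matrix with columns $v_l=v(\xv^l)$, $l=1,\dots,p$, and let $G=V^TV$. When $G$ is invertible, $O=VG^{-1/2}$ has orthonormal columns $o_l$. Put
\[
\vartheta_l=\xi^l\theta_{\xi^l}\ ,\qquad s_l=\sin\vartheta_l\cos\vartheta_l\ ,\qquad z=(G^{-1/2}-1)s\ .
\]
The weights are prepared in the state
\begin{equation}\label{W}
|W\rangle=e^{b^\dagger(Oz)-b(Oz)}\prod_{l=1}^p\big(\cos\vartheta_l+\sin\vartheta_l\,b^\dagger(o_l)\big)|\mathrm{vac}\rangle\ .
\end{equation}
Each pattern thus owns a mode, which holds a superposition of zero and one quanta. The displacement makes the mean weight vector equal to $w=O(s+z)=VG^{-1}s$, as in the classical pseudo-inverse rule~\cite{PGD}. The output qubit is read with the Helstrom measurement for the two equiprobable states $\cos\theta_\pm|0\rangle\pm\sin\theta_\pm|1\rangle$. On each of them it errs with probability $(1-u)/2$. Appendix~\ref{appB} controls the additional error.

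\begin{prop}\label{lower}
Let $\bar n\le1$, $p/N\to\alpha>0$ and $p/d\to\varrho>0$. Put $\gamma=3\sqrt\varrho$ if $r=1$ and $\gamma=3\sqrt{2\alpha}$ if $r=2$, and assume $\gamma\le1/2$. With probability tending to one, $|W\rangle$ is within distance $o(1)$ of the subspace $N_b\le(1+3\gamma)\nu(u)p$, and the neuron~\eqref{neuron} classifies every pattern with error probability at most
\begin{equation}\label{error}
\frac{1-u}2+5\gamma+8\sqrt{\varrho/\bar n^r}\ .
\end{equation}
\end{prop}

\section{Results}

The two propositions match at leading order.

\begin{thm}\label{main}
Fix $\Min,\Mout,\epsilon$, and let $\lambda=\lambda(\sigma)>0$ be bounded. As $\sigma\to\infty$,
\[
\alpha_c^Q=\frac{(1+o(1))\,\lambda}{r\,\nu(1-2\epsilon)\log_2\sigma^2}\ ,\qquad
r=\begin{cases}2&\text{if }\lambda\sigma^2/\log\sigma\to\infty\ ,\\ 1&\text{if }\lambda\sigma^2/\log\sigma\to0\ .\end{cases}
\]
The neuron of order $r$ attains this value. For $\lambda=1$ one obtains~\eqref{headline}.
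\end{thm}

\begin{proof}
Fix $t\in(0,1)$ and let $\alpha=(1-t)\lambda/(r\nu(\delta)\log_2\sigma^2)$. Choose $u\in(\delta,1)$ with $(1-t)\nu(u)<\nu(\delta)$, and $\zeta>0$ with $8\sqrt\zeta<(u-\delta)/2$. For $r=1$ take $d=\lceil p/(\zeta\bar n)\rceil$, which is at most $N$ for large $\sigma$ because $\alpha/\bar n\to0$. For $r=2$ take $L=\lceil2\alpha/(\zeta\bar n^2)\rceil$, which diverges with $\sigma$. In both cases $\gamma\to0$ and $(1-o(1))\zeta\bar n^r\le\varrho\le\zeta\bar n^r$.

For large $\sigma$ the error~\eqref{error} is then below $\epsilon$. It remains so after projecting $|W\rangle$ on $N_b\le k_0=\lceil(1+3\gamma)\nu(u)p\rceil$. By~\eqref{count}, the register needs $(1+o(1))\,p\,\nu(u)\,r\log_2\sigma^2<\lambda N$ qubits. Hence $\alpha$ is achievable, which proves the lower bound. In the case $r=2$ it also shows that $\alpha_c^Q\sigma^2\to\infty$. Proposition~\ref{upper} now gives the upper bound in both cases.
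\end{proof}

\begin{rem}
The change from $r=1$ to $r=2$ occurs when the number of patterns exceeds the number $N\bar n$ of photons in the input. Beyond this point the cost of a pattern doubles, and no architecture can avoid it.
\end{rem}

The next result shows that the weights and their interaction with the input must both be quantum. It holds at every width and is proved in Appendix~\ref{appC}.

\begin{thm}\label{classical}
For all $\sigma,\lambda>0$,
\[
\alpha_c^C\le\frac{4\ln2\;\eta\,\lambda}{(1-\Mout^2)\,\delta^2}\ ,\qquad
\alpha_c^D\le\frac{8\ln2\;\eta\,\lambda}{(1-|\Min|)(1-\Mout^2)\,\delta^2}\ .
\]
If $\bar n\le1$, both capacities are at least $\epsilon\,\bar n\min(\lambda,1)/80$.
\end{thm}

In both regimes of Theorem~\ref{main}, the ratios $\alpha_c^Q/\alpha_c^C$ and $\alpha_c^Q/\alpha_c^D$ therefore grow as $\sigma^2/\log\sigma$.

\begin{rem}
The comparison is between machines that receive the same input states. An unbounded gain over a classical machine with noiseless inputs is impossible, since for fixed $\epsilon$ a qubit holds only a bounded number of retrievable unbiased targets~\cite{Nayak}.
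\end{rem}

The storage condition concerns a single classification, and quantum weights are disturbed when they are used. In the regime $r=1$ we can show that the advantage survives an extensive number of uses (Appendix~\ref{appD}).

\begin{thm}\label{reuse}
Fix $\Min,\Mout,\epsilon$ and $T\ge1$, and let $\sigma\to\infty$ with $\lambda\sigma^2/\log\sigma\to0$. At a load $(1-o(1))\lambda/(\nu(1)\log_2\sigma^2)$ there is a network that, with probability tending to one, stores the training set and has the following property. After any prescribed sequence of at most $Tp$ training patterns has been classified with the same register, the error probability of the next classification, averaged over the $p$ patterns, is at most $\epsilon$.
\end{thm}

The constant here is that of Theorem~\ref{main} in the limit $\epsilon\to0$. Finally, we return to the limit of large biases, in which the capacity found in Ref.~\cite{BGMN} saturates. The saturation is a property of that circuit and is not forced by the encoding (Appendix~\ref{appE}).

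\begin{thm}\label{bias}
Fix $\sigma,\epsilon,\lambda$ and let $\Min=\Mout=m\to1^-$. Then
\[
\alpha_c^Q\ge\frac{(1-o(1))\,\lambda}{(1-m)\log_2\frac1{1-m}}\ .
\]
\end{thm}

This is the rate of divergence found by Gardner for noiseless inputs~\cite{G88}. We do not claim that quantum weights are necessary in this limit.

\section{Discussion and conclusion}

We have determined, for wide wave packets, the largest storage capacity that quantum mechanics allows with a weight register of a given size. Depth and entangling gates do not change the order $\sigma^{-2}$ as long as the trained parameters are classical. With quantum weights the capacity is larger by a factor of order $\sigma^2/\log\sigma$, and one neuron is enough. A weak input needs many synapses per pattern, but quantum synapses can be almost empty. The register then pays for the number of quanta, and only logarithmically for the number of synapses.

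Our formula is asymptotic in $\sigma$ and does not cover the crossover where $\lambda\sigma^2$ is of order $\log\sigma$. We have counted memory, not the gates needed to prepare and decompress the weights. It remains open whether Theorem~\ref{reuse} extends to fixed $\lambda$, and whether the bound on $\alpha_c^D$ extends to collective measurements of the input.

\appendix

\section{Derivation of the upper bound}\label{appA}

Here $C$ denotes constants that depend only on $\Min$, and $\bar F=\E F(\xv)$. We write $D(\cdot\|\cdot)$ for the relative entropy in nats and $\Fid(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$ for the fidelity.

\subsection{Structure of the response}

\begin{lem}\label{structure}
Let $8\eta\le1$. For every network there are operators $S(\xv),T(\xv)\ge0$ on the register such that, for all $\xv$ and all states $\rho$,
\begin{equation}\label{ST}
|\tr\rho(F(\xv)-\bar F)|\le3\,[\tr\rho S(\xv)]^{1/2}+3\,[\tr\rho T(\xv)]^{1/4}\ ,
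\end{equation}
and
\begin{equation}\label{STbounds}
\E S\le C\eta\ ,\qquad \E T\le C\eta^2\ ,\qquad \E\Big\|\sum_{\mu=1}^pS(\xv^\mu)\Big\|\le C\eta\,(N+p)\ .
\end{equation}
\end{lem}

\begin{proof}
We split $F$ into row and column parts, in the spirit of Ref.~\cite{LPP}.

\emph{One mode.} Restrict each mode to the span of $|\psi_\pm\rangle$. With Pauli matrices $\mathsf X,\mathsf Z$ one has $|\psi_\pm\rangle\langle\psi_\pm|=\frac12(1\pm\sqrt\eta\,\mathsf X+\sqrt{1-\eta}\,\mathsf Z)$. Therefore
\[
|\psi_{x_j}\rangle\langle\psi_{x_j}|=\bar\psi+y_j\Delta\ ,\qquad \Delta=\sqrt{\chi_0\chi_1}\,\mathsf X\ ,\qquad 4\chi_0\chi_1=(1-\Min^2)\eta\ ,
\]
where $\chi_0\ge\chi_1>0$ are the eigenvalues of the mean state $\bar\psi$. In its eigenbasis write $\Delta=\Delta_1+\Delta_0+\Delta_{-1}$, with $\Delta_0$ diagonal, $\Delta_1\propto|1\rangle\langle0|$ and $\Delta_{-1}=\Delta_1^\dagger$. The operators $\bar\psi,\Delta_0,\Delta_1,\Delta_{-1}$ are orthogonal for the scalar product $\tr(P^\dagger\bar\psi^{-1}P')$. Their squared norms are $1$ and
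\[
w_0=\frac{\Min^2\eta}{1-\eta+\Min^2\eta}\le\eta\ ,\qquad w_1=\chi_0(1-w_0)\ ,\qquad w_{-1}=\chi_1(1-w_0)\le\eta\ .
\]
Note that $w_0+w_1+w_{-1}=1$.

\emph{A Bessel inequality.} Let $\bar\Psi=\bar\psi^{\otimes N}$. Suppose that input operators $P_i$ are orthogonal for $\tr(P^\dagger\bar\Psi^{-1}P')$, with squared norms at most $w$. Then $[P_i]:=\tr_{\rm in}(MP_i)$ satisfy
\begin{equation}\label{bessel}
\sum_i[P_i]^\dagger[P_i]\le w\ .
\end{equation}
Indeed, for register vectors $\phi,\phi'$ put $M'=\langle\phi'|M|\phi\rangle$. Then $\langle\phi'|[P_i]|\phi\rangle=\tr(M'\bar\Psi^{1/2}\,\bar\Psi^{-1/2}P_i)$. Bessel's inequality bounds the sum over $i$ of the squared moduli by $w\tr(\bar\Psi M'^\dagger M')$. Summing over an orthonormal basis of vectors $\phi'$ and using $M^2\le1$ gives~\eqref{bessel}.

\emph{Expansion.} For $U\ne\emptyset$ and $\boldsymbol s\in\{0,\pm1\}^U$, let $\Delta_{U,\boldsymbol s}$ be the tensor product of $\Delta_{s_j}$ for $j\in U$ and $\bar\psi$ for $j\notin U$. These operators are orthogonal, with squared norms $\prod_jw_{s_j}$. Let $A_U$ be the sum of $[\Delta_{U,\boldsymbol s}]$ over $\sum_js_j<0$, and $Y_U=Y_U^\dagger$ the sum over $\sum_js_j=0$. Taking adjoints changes $\boldsymbol s$ into $-\boldsymbol s$, so
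\[
F(\xv)-\bar F=A+A^\dagger+Y+A'+A'^\dagger\ ,
\]
where
\[
A=\sum_{|U|=1}y^U\big(A_U+\tfrac12Y_U\big),\quad Y=\sum_{|e|=2}y^eY_e,\quad
A'=\sum_{|U|=2}y^UA_U+\sum_{|U|\ge3}y^U\big(A_U+\tfrac12Y_U\big).
\]
Regard the $s_j$ as independent variables with law $(w_s)$. If $|U|=k$ and $\sum_js_j\le0$, at least $\lceil k/2\rceil$ of them differ from $1$. This has probability at most $2^k(2\eta)^{\lceil k/2\rceil}\le(8\eta)^{\lceil k/2\rceil}$. If $k=2$ and the sum is negative, both differ from $1$, which has probability at most $4\eta^2$. Since the $y^U$ are orthonormal, \eqref{bessel} yields
\begin{equation}\label{levels}
\E A^\dagger A\le8\eta\ ,\qquad \sum_{|e|=2}Y_e^2\le8\eta\ ,\qquad \E A'^\dagger A'\le(8\eta)^2\ .
\end{equation}

\emph{The quadratic term.} Let $\partial_jY=\sum_{i\ne j}y_iY_{\{i,j\}}$ and $Z=\sum_{e\cap e'=\emptyset}y^{e\cup e'}Y_eY_{e'}=Z^\dagger$. Sorting the pairs $(e,e')$ by the size of their intersection gives
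\[
Y^2=Z+\sum_jy_j^2(\partial_jY)^2-\sum_e(y^eY_e)^2\le Z+y_*^2\sum_j(\partial_jY)^2\ ,
\]
where $y_*$ is the largest possible value of $|y_j|$. Each monomial of $Z$ arises from six ordered pairs. By the Cauchy--Schwarz inequality and~\eqref{levels},
\[
\E Z^2\le6\sum_{e,e'}Y_{e'}Y_e^2Y_{e'}\le6(8\eta)^2\ .
\]

\emph{Conclusion.} Set $S=A^\dagger A+y_*^2\sum_j(\partial_jY)^2$ and $T=A'^\dagger A'+Z^2$. The first two bounds in~\eqref{STbounds} follow. With $s=\tr\rho S$ and $t=\tr\rho T$, the inequality $|\tr\rho P|^2\le\tr\rho P^\dagger P$ bounds the left side of~\eqref{ST} by $2\sqrt s+(s+\sqrt t)^{1/2}+2\sqrt t$. This proves~\eqref{ST} for $t\le1$, and for $t>1$ it is trivial.

Finally, $S$ is a sum of terms $\Lambda(y)^\dagger\Lambda(y)$ with $\Lambda$ linear in $y$. Hence $\sum_\mu S(\xv^\mu)\le\|\mathsf y\|^2\,\E S$, where $\mathsf y$ is the $N\times p$ matrix $(y_j^\mu)$. Its entries are independent, centred and bounded, so $\E\|\mathsf y\|^2\le C(N+p)$~\cite[Theorem 4.4.5]{V}.
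\end{proof}

\subsection{Entropy cost of a rotation}

We use the quantum substate theorem of Jain, Radhakrishnan and Sen, in the form given by Jain and Nayak~\cite[Theorem 1]{JN}. Combined with the bound on the observational divergence recalled there, it reads as follows. For a state $\rho$, a faithful state $\tau$ and $0<\varepsilon<1$, there is a state $\rho'$ with
\begin{equation}\label{substate}
\Fid(\rho,\rho')\ge1-\varepsilon\ ,\qquad \rho'\le\frac{e^{(D(\rho\|\tau)+\ln2)/\varepsilon}}{1-\varepsilon}\,\tau\ .
\end{equation}

\begin{lem}\label{cost}
Let $\ell\ge2$ and let $\mathcal B$ be the set of states $\rho'\le e^\ell\tau$. Define $\theta\in[0,\pi/2]$ by $\cos^2\theta=\max_{\rho'\in\mathcal B}\Fid(\rho,\rho')$. Then $D(\rho\|\tau)\ge\ell\sin^2\theta-\ln\ell-2$.
\end{lem}

\begin{proof}
Put $\varepsilon=\sin^2\theta-1/\ell$. If $\varepsilon\le0$ there is nothing to prove. Otherwise the state in~\eqref{substate} has fidelity larger than $\cos^2\theta$, so it is not in $\mathcal B$. Since $1-\varepsilon\ge1/\ell$, this forces $D(\rho\|\tau)+\ln2>\varepsilon(\ell-\ln\ell)$.
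\end{proof}

\subsection{Cavity argument}

We now prove Proposition~\ref{upper}. Set
\[
e^\ell=\frac{\eta^{-r}}{\ln(1/\eta)}\ ,\qquad \beta=\nu'(\delta)\,\ell\ ,
\]
so that $\ell=(r+o(1))\ln\sigma^2$. Here $o(1)$ refers to $N\to\infty$ followed by $\sigma\to\infty$.

As is customary for spin glasses~\cite{GG}, we add a small random perturbation to $H$. Take independent auxiliary patterns $\tilde\xv^\mu$ and fair signs $g^\mu$, and let
\begin{align*}
r=1:&\quad R^\mu=g^\mu\bar F\ ,&&\omega=p^{-1/2}\ ;\\
r=2:&\quad R^\mu=g^\mu\bar F+S(\tilde\xv^\mu)\ ,&&\omega=p^{-1/2}+C\eta(1+N/p)\ .
\end{align*}
In both cases $\omega=o(1)$; this is where $\alpha\sigma^2\to\infty$ is used. By~\eqref{STbounds}, $\E\|\sum_{\mu\le j}R^\mu\|\le\omega p$ for $j\le p$. For $0\le i,j\le p$ define
\[
H_{ij}=\sum_{\mu\le i}X^\mu+\omega^{-1/2}\sum_{\mu\le j}R^\mu\ ,\qquad f(i,j)=\beta^{-1}\,\E\ln\tr e^{\beta H_{ij}}\ .
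\]
Then $|f(i,j)-f(i,0)|\le p\sqrt\omega$ and $f(0,0)=B\ln2/\beta$. By~\eqref{ground}, $f(p,0)\ge(\delta-o(1))p$.

Choose $(i,j)$ uniformly in $\{0,\dots,p-1\}^2$ and let $\tau=e^{\beta H_{ij}}/\tr e^{\beta H_{ij}}$. By the Gibbs variational principle, adding a term $X$ to $H_{ij}$ changes $\beta^{-1}\ln\tr e^{\beta H_{ij}}$ by
\[
\Gamma(X)=\max_\rho\big[\tr\rho X-\beta^{-1}D(\rho\|\tau)\big]\ .
\]
Let $\xv,\xi,g$ be fresh variables, independent of $\tau$, and let $R$ be the perturbation built from $\xv$ and $g$. Telescoping in $j$, and then in $i$, gives
\begin{equation}\label{telescope}
\E\,\Gamma(\omega^{-1/2}R)\le\sqrt\omega\ ,\qquad
\E\,\Gamma\big(\xi F(\xv)/\pi_\xi\big)\ge\delta-\frac{B\ln2}{\beta p}-o(1)\ .
\end{equation}

Let $\mathcal B$ be as in Lemma~\ref{cost}, and put $\osc X=\max_{\rho,\rho'\in\mathcal B}\tr(\rho-\rho')X$. We claim that
\begin{equation}\label{rigid}
\E\osc F(\xv)=o(1)\ .
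\end{equation}
On $\mathcal B$ one has $D(\rho\|\tau)\le\ell$. The first bound in~\eqref{telescope} thus gives
\[
\E\max_{\rho\in\mathcal B}\tr\rho R\le\omega':=\omega+\sqrt\omega/\nu'(\delta)=o(1)\ .
\]
Dropping $S\ge0$ and averaging over $g$, we get $\E\osc\bar F\le2\omega'$. For $r=2$, choosing $\rho$ independently of $g$ gives $\E\max_{\mathcal B}\tr\rho S(\xv)\le\omega'$. For $r=1$ this last quantity is at most $e^\ell\,\E\tr\tau S(\xv)\le Ce^\ell\eta=o(1)$. In both cases $\E\max_{\mathcal B}\tr\rho T(\xv)\le Ce^\ell\eta^2=o(1)$. Now~\eqref{ST} and Jensen's inequality prove~\eqref{rigid}.

Fix $\tau$ and $\xv$. Let $\rho_\pm$ attain the maximum in $\Gamma(\pm F(\xv)/\pi_\pm)$, and let $\theta_\pm$ be their angles from Lemma~\ref{cost}. Then
\[
\E_\xi\,\Gamma\big(\xi F(\xv)/\pi_\xi\big)=\tr(\rho_+-\rho_-)F(\xv)-\beta^{-1}\sum_\pm\pi_\pm D(\rho_\pm\|\tau)\ .
\]
Put $\varphi(\rho)=\arcsin\sqrt{\tr\rho F(\xv)}$. Monotonicity of the fidelity gives $|\varphi(\rho)-\varphi(\rho')|\le\arccos\sqrt{\Fid(\rho,\rho')}$. Moreover, for angles in $[0,\pi/2]$,
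\[
\sin^2(\varphi-\varphi')\le|\sin^2\varphi-\sin^2\varphi'|\le\sin|\varphi-\varphi'|\ .
\]
By the first of these inequalities, $\varphi$ varies by at most $2\sqrt{\osc F(\xv)}$ on $\mathcal B$. With $u=\sin\min(\theta_++\theta_-,\pi/2)$, the second then gives $\tr(\rho_+-\rho_-)F(\xv)\le u+2\sqrt{\osc F(\xv)}$. By Lemma~\ref{cost} and~\eqref{nu},
\[
\E_\xi\,\Gamma\big(\xi F(\xv)/\pi_\xi\big)\le u-\frac{\nu(u)}{\nu'(\delta)}+2\sqrt{\osc F(\xv)}+\frac{\ln\ell+2}\beta\ .
\]
Since $\nu$ is convex, the sum of the first two terms is largest at $u=\delta$. Taking expectations and comparing with~\eqref{telescope} and~\eqref{rigid}, we obtain $B\ln2/p\ge(\nu(\delta)-o(1))\,\ell$. This is Proposition~\ref{upper}.\qed

\section{Derivation of the lower bound}\label{appB}

We prove Proposition~\ref{lower}. Here only $N$ tends to infinity, and implicit constants may depend on all other parameters. We use three standard facts.
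\begin{itemize}
\item[(i)] Let $\mathsf A$ be an $n\times k$ matrix of i.i.d.\ bounded centred entries of variance one, with $k/n\to t\in(0,1)$. The extreme eigenvalues of $\mathsf A^T\mathsf A/n$ converge to $(1\pm\sqrt t)^2$~\cite{BY}.
\item[(ii)] A function of $n$ independent variables, each of which changes it by at most $\kappa$, deviates from its mean by $t$ with probability at most $2e^{-2t^2/(n\kappa^2)}$ (McDiarmid; see~\cite{V}).
\item[(iii)] A convex $\kappa$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by $t$ with probability at most $2e^{-c_0t^2/\kappa^2}$, with $c_0>0$ universal (Talagrand; see~\cite{V}).
\end{itemize}
By (i), $\|G-1\|\le\gamma$ with probability tending to one. For $r=2$, note that $G$ is an average of $L$ Gram matrices, one for each matching, and (i) applies to each with $n=N/2$. We work on this event. Then $\|G^{\pm1/2}-1\|\le\gamma$ and $\|G^{-1}\|\le2$.

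\subsection{Number of quanta}

We have $\|z\|\le\gamma\|s\|$ and $s_l^2\le\sin^2\vartheta_l$. The triangle inequality therefore gives
\begin{equation}\label{Nb}
\langle W|N_b|W\rangle\le(1+\gamma)^2\sum_l\sin^2\vartheta_l\ .
\end{equation}
By the law of large numbers the sum is $(\nu(u)+o(1))p$. The state is a product over the modes $o_l$, and the number of quanta in mode $l$ has variance $O(1+z_l^2)$. Hence $N_b$ has variance $O(p)$. As $(1+\gamma)^2<1+3\gamma$, Chebyshev's inequality proves the first claim.

\subsection{Evolution of the output qubit}

Let the input be $\Psi=\Psi_{\xv^\mu}$. For $0\le t\le\pi/2$ define a vector $\phi(t)$ by replacing, in $|W\rangle|0\rangle$, the factor $l=\mu$ of the product~\eqref{W} with
\[
\cos\vartheta_\mu+\sin\vartheta_\mu\big(\cos t\;b^\dagger(o_\mu)+\sin t\;c^\dagger\big)\ .
\]
Thus $\phi(0)=|W\rangle|0\rangle$, while in $\phi(\pi/2)$ the output qubit is in the state $\cos\vartheta_\mu|0\rangle+\sin\vartheta_\mu|1\rangle$. The error probability therefore exceeds $(1-u)/2$ by at most
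\begin{equation}\label{duhamel}
\|\mathcal U\,\Psi\phi(0)-\Psi\phi(\pi/2)\|\le\int_0^{\pi/2}\big\|(c^\dagger h-ch^\dagger)\Psi\phi(t)-\Psi\phi'(t)\big\|\,dt\ .
\end{equation}
This is Duhamel's formula. It applies because all these vectors have finite number moments of every order.

Put $\tilde b_l=b(o_l)-z_l$. Then $\phi'=(c^\dagger\tilde b_\mu-c\,\tilde b_\mu^\dagger)\phi$. The vectors $(\tilde b_l-s_l)\phi(t)$ have norm at most one. They are mutually orthogonal, because each mode $l\ne\mu$ is in a product state with the rest and has $\langle\tilde b_l\rangle=s_l$. Modes orthogonal to all the $o_l$ are empty. Hence, for every $q\in\mathbb R^d$,
\begin{equation}\label{fluct}
\|(b(q)-q\cdot w)\phi(t)\|\le\|O^Tq\|\ .
\end{equation}
Take $q=v_\mu-o_\mu$. Then $\|q\|\le\gamma$ and $q\cdot w=-z_\mu$, so $K:=b(v_\mu)-\tilde b_\mu=b(q)-q\cdot w$. By~\eqref{fluct} and $[K,K^\dagger]=\|q\|^2$, we get $\|K\phi\|+\|K^\dagger\phi\|\le3\gamma$. Since $h^\dagger\Psi\phi=\Psi\,b^\dagger(v_\mu)\phi$ exactly, the integrand in~\eqref{duhamel} is at most
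\begin{equation}\label{integrand}
3\gamma+\|(h-b(v_\mu))\Psi\phi\|\ .
\end{equation}

Write $a_j=\sqrt{\bar n}\,y_j^\mu+\tilde a_j$, so that $\tilde a_j\Psi=0$. The vectors $\tilde a_i^\dagger\Psi$ and $\tilde a_i^\dagger\tilde a_j^\dagger\Psi$, $i<j$, are orthonormal. Expanding $h$ gives
\begin{equation}\label{noise}
\|(h-b(v_\mu))\Psi\phi\|^2=\frac{\langle\phi|N_b|\phi\rangle}{d\,\bar n^r}+\frac{r-1}{\bar n}\sum_{i=1}^N\|b(q_i)\phi\|^2\ .
\end{equation}
Here, for $r=2$, the vector $q_i$ has entry $y_j^\mu/\sqrt d$ on each edge $\{i,j\}\in E$ and vanishes elsewhere. The bound~\eqref{Nb} also holds for $\phi(t)$, so the first term is at most $3p/(d\bar n^r)$. We show below that, with probability tending to one,
\begin{equation}\label{cross}
\sum_i\|b(q_i)\phi(t)\|^2\le20\,p/d\qquad\text{for all $\mu$ and $t$.}
\end{equation}
Then~\eqref{integrand} is at most $3\gamma+5\sqrt{p/(d\bar n^r)}$, and~\eqref{duhamel} proves~\eqref{error}.

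\subsection{The mixed term}

Fix $\mu$ and consider the $N\times p$ matrix
\[
J_{il}=q_i\cdot v_l=\frac{y_i^l}d\sum_{j:\{i,j\}\in E}y_j^\mu y_j^l\ .
\]
By~\eqref{fluct}, the left side of~\eqref{cross} is at most $2\|JG^{-1}s\|^2+4\|J\|_2^2$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

For $l\ne\mu$, the quantity $d\sum_iJ_{il}^2$ has mean $NL/d=2$. Changing one component of $\xv^l$ or $\xv^\mu$ changes it by $O(1/N)$. By (ii) it is at most $5/2$, except with probability exponentially small in $N$. The column $l=\mu$ has squared norm $O(1/N)$. Hence $\|J\|_2^2\le3p/d$.

Now condition on the patterns. The $s_l$ are independent, bounded by $1/2$ and, by~\eqref{centred}, centred. Therefore $\E_s\|JG^{-1}s\|^2\le\|J\|_2^2\le3p/d$. The matrix with columns $q_i$ has boundedly many non-zero entries in each row and column, each of size $O(N^{-1/2})$. Thus $\|JG^{-1}\|=O(N^{-1/2})$. By (iii), $\|JG^{-1}s\|^2\le4p/d$ except with exponentially small probability. A union bound over $\mu$ proves~\eqref{cross}.\qed

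\section{Classical weights and detected inputs}\label{appC}

We prove Theorem~\ref{classical}. Let the register $\mathsf W$ be in a state $\rho_{\xv}$ that depends on one random pattern. We show below that
\begin{equation}\label{info}
|\E\tr\rho_{\xv}(F(\xv)-\bar F)|\le\sqrt{\eta_*\,I(\xv;\mathsf W)}\ ,
\end{equation}
with $\eta_*=\eta$ in class $C$ and $\eta_*=2\eta/(1-|\Min|)$ in class $D$.

To deduce the upper bounds, let $\rho$ store the training set whenever this is possible. Conditionally on the targets, independence of the patterns gives $\sum_\mu I(\xv^\mu;\mathsf W)\le B\ln2$. The coefficients $\xi^\mu/\pi_{\xi^\mu}$ in~\eqref{H} are independent and centred, with variance $4/(1-\Mout^2)$. Hence the contribution of $\bar F$ to $H$ has mean norm $O(\sqrt p)$. By~\eqref{info} and the Cauchy--Schwarz inequality,
\[
(\delta-o(1))\,p\le\E\tr\rho H\le\Big(\frac{4p\,\eta_*B\ln2}{1-\Mout^2}\Big)^{1/2}+O(\sqrt p)\ ,
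\]
as required.

\subsection{Classical weights}

Let $P$ be the law of a pattern. For any law $P'$ put $\Psi_{P'}=\sum_{\xv}P'(\xv)|\Psi_{\xv}\rangle\langle\Psi_{\xv}|$.

\begin{lem}
For every $P'$ on $\{\pm1\}^N$ one has $\Fid(\Psi_{P'},\Psi_P)\ge e^{-\eta D(P'\|P)}$.
\end{lem}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Let $P_1,P_1'$ be the laws of the first component. Let $\Fid_x$ be the fidelity between the state of the other modes under $P'$, given $x_1=x$, and their state $\tau$ under $P$. Fix a purification of $\tau$. By Uhlmann's theorem, the two conditional states have purifications whose squared overlaps with it are $\Fid_x$. Monotonicity under the partial trace gives, with $t_x=P_1'(x)\Fid_x$,
\[
\Fid(\Psi_{P'},\Psi_P)\ge\Fid\Big(\sum_xt_x|\psi_x\rangle\langle\psi_x|,\bar\psi\Big)=(1-\eta)\sum_xt_x+\eta\Big(\sum_x\sqrt{t_xP_1(x)}\Big)^2\ .
\]
The equality follows from $\Fid(A,A')=\tr AA'+2\sqrt{\det A\det A'}$ for positive $2\times2$ matrices. By Jensen's inequality, the right side is at least
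\[
e^{\sum_xP_1'(x)\ln\Fid_x}\big(1-\eta+\eta\,e^{-D(P_1'\|P_1)}\big)\ge e^{\sum_xP_1'(x)\ln\Fid_x-\eta D(P_1'\|P_1)}\ .
\]
The induction hypothesis and the chain rule complete the proof.
\end{proof}

The trace distance is at most $\sqrt{1-\Fid}$. So the probabilities of any outcome under $\Psi_{P'}$ and $\Psi_P$ differ by at most $\sqrt{\eta D(P'\|P)}$. Apply this to the law of $\xv$ given the value of the classical register, and average over that value. This proves~\eqref{info} in class $C$.

\subsection{Detected inputs}

We combine a comparison of relative entropy with its Hessian, as in Ref.~\cite{GR}, with the usual tensorization argument~\cite{AG}. Consider first one mode, with outcome $\mathsf O$. Let $\rho_t=t\rho_++(1-t)\rho_-$, $t_0=(1+\Min)/2$ and $t_*=\min(t_0,1-t_0)$. On the support of $\rho_{t_0}$, the second derivative of $D(\rho_t\|\rho_{t_0})$ in $t$ is $\mathcal J(\rho_t)$, where
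\[
\mathcal J(\tau)=\int_0^\infty\tr\big[\big((\rho_+-\rho_-)(\tau+s)^{-1}\big)^2\big]\,ds\ .
\]
The functional $\mathcal J$ is decreasing and homogeneous of degree $-1$. Moreover $(1-s)\rho_{t_0}\le(1-s)\rho_{t_0}+s\rho_t\le\rho_{t_0}/t_*$ for $0\le s\le1$. Taylor's formula with integral remainder then gives
\[
\tfrac12t_*(t-t_0)^2\mathcal J(\rho_{t_0})\le D(\rho_t\|\rho_{t_0})\le(t-t_0)^2\mathcal J(\rho_{t_0})\ .
\]
In particular $I(x;\mathsf W)\ge\frac12t_*t_0(1-t_0)\mathcal J(\rho_{t_0})$. Let now $t=\Pr(x=1|\mathsf O)$. Monotonicity of the fidelity gives $\E\sqrt{t(1-t)}\ge\sqrt{t_0(1-t_0)(1-\eta)}$, so the variance of $t$ is at most $\eta\,t_0(1-t_0)$. Therefore $I(\mathsf O;\mathsf W)\le(2\eta/t_*)\,I(x;\mathsf W)$.

For $N$ modes, apply this bound conditionally on the earlier outcomes $\mathsf O_{<j}$. These are generated from $x_{<j}$ and are independent of $x_j$. Hence
\[
I(\mathsf O_{\le N};\mathsf W)\le\frac{2\eta}{t_*}\sum_jI(x_j;\mathsf W\,\mathsf O_{<j})\le\frac{2\eta}{t_*}\sum_jI(x_j;\mathsf W\,x_{<j})=\frac{2\eta}{t_*}\,I(\xv;\mathsf W)\ .
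\]
Pinsker's inequality now proves~\eqref{info} in class $D$.

\subsection{A matching perceptron}

Use the linear features of the first $d=\lfloor\min(\lambda,1)N/4\rfloor$ inputs, and let $p\le\epsilon\bar nd/20$. By fact (i) of Appendix~\ref{appB}, $\|G-1\|\le1/2$ with probability tending to one. The vector $w=\sqrt{d/2p}\;VG^{-1}\xi$ then has $\|w\|^2\le d$. Round its entries independently and without bias to adjacent integers. The result $\tilde w$ has $\|\tilde w\|\le2\sqrt d$, hence $\|\tilde w\|_1\le2d$. It takes at most $2^d\binom{3d}d\le2^{4d}$ values and fits in the register.

Measure all positions $q_j$ and answer with the sign of $\sum_j\tilde w_j(q_j-\Min)/\sqrt{1-\Min^2}$. On pattern $\mu$ this sum has mean $\xi^\mu d/\sqrt{2p}$ and variance at most $3d/8+d/\bar n\le2d/\bar n$. By Chebyshev's inequality the error is at most $4p/(d\bar n)\le\epsilon$. This network belongs to both classes.\qed

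\section{Repeated use of the weights}\label{appD}

We prove Theorem~\ref{reuse}. Assume $\Mout\ge0$, so that $\nu(1)=\pi_-$. Let $\zeta=\epsilon/(30T)$ and take linear features with $d=\lceil p/(\zeta\bar n)\rceil\le N$. By fact (i) of Appendix~\ref{appB}, with probability tending to one $\|G-1\|\le\gamma=3\sqrt{\zeta\bar n}$, and $\gamma\le1/3$ for large $\sigma$. Rescale the $v_\mu$ to unit length, and let $\mathsf P$ project on the span of the $k\ge1$ vectors with negative target. Then
\begin{equation}\label{frame}
\sum_\mu v_\mu v_\mu^T\le2\ ,\qquad \|\mathsf Pv_\mu\|\le2\gamma\quad\text{if }\xi^\mu=+1\ .
\end{equation}
The synapses are now fermionic modes $f_j$, prepared in the Slater determinant that fills the range of $\mathsf P$. With $k\le k_0=\pi_-p+p^{2/3}$, the register needs at most $k_0\log_2(ed/k_0)=(1+o(1))\pi_-p\log_2\sigma^2$ qubits. This gives the stated load.

Let $Q=\sum_{j\le d}a_jf_j^\dagger$, and let $\hat n$ count the bosons and fermions in these modes. As for the supersymmetric oscillator, $Q^2=0$ and $\{Q,Q^\dagger\}=\hat n$. Thus $\Pi_+=Q^\dagger Q/\hat n$ and $\Pi_-=QQ^\dagger/\hat n$ are complementary projections, and they conserve both particle numbers. The network performs this projective measurement and discards the input.

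All input photons are in the mode $v=v_\mu$. Their number $n$ is Poisson with mean at least $p/(2\zeta)$, and each $n$ can be treated separately. Put $t=n/(n+k)$, so that $\E(1-t)\le k\,\E(n+1)^{-1}\le2\zeta$. Since $Q\,|n\rangle\phi=\sqrt n\,|n-1\rangle f^\dagger(v)\phi$, in every state of $k$ fermions
\begin{equation}\label{pauli}
\Pr(+1)=t\,\langle f(v)f^\dagger(v)\rangle\ .
\end{equation}
Initially the error is zero for negative targets and at most $2\zeta+4\gamma^2$ for positive ones. So the training set is stored.

Let $N_{\mathsf P}$ count the fermions in the range of $\mathsf P$, and put $Q_{\mathsf P}=[N_{\mathsf P},Q]$. The operator $\hat n_{\mathsf P}=\{Q,Q_{\mathsf P}^\dagger\}$ counts all particles in that range and commutes with $Q$. Using $Q^\dagger N_{\mathsf P}Q^\dagger=Q_{\mathsf P}^\dagger Q^\dagger$, we find
\[
\hat n^2\,\Pi_-N_{\mathsf P}\Pi_+=Q^\dagger\hat n_{\mathsf P}Q-\hat n\,Q_{\mathsf P}^\dagger Q\ .
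\]
One measurement therefore lowers $\langle N_{\mathsf P}\rangle$ by
\[
2\operatorname{Re}\langle\Pi_-N_{\mathsf P}\Pi_+\rangle\le2(1-t)+2t^2\|\mathsf Pv\|^2\langle f(v)f^\dagger(v)\rangle-2t\operatorname{Re}\langle f(\mathsf Pv)f^\dagger(v)\rangle\ .
\]
If $\mathsf Pv=v$, the last two terms have a non-positive sum. Otherwise their sum is at most $8\gamma$, by~\eqref{frame}. After $Tp$ uses, the mean number of holes in the range of $\mathsf P$ is thus at most $\mathsf h=Tp(4\zeta+8\gamma)$. The mean number of fermions outside that range equals the mean number of holes.

By~\eqref{frame} and~\eqref{pauli}, the errors on negative targets sum to at most $2\mathsf h$. On a positive target the error is at most $2\zeta+\langle f^\dagger(v)f(v)\rangle$. Splitting $v=\mathsf Pv+(1-\mathsf P)v$, these errors sum to at most $p(2\zeta+8\gamma^2)+4\mathsf h$. The average error is at most $26T\zeta+48T\gamma+8\gamma^2$, which is below $\epsilon$ for large $\sigma$.\qed

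\section{Large bias limit}\label{appE}

We prove Theorem~\ref{bias}. Use the neuron of order two, but build $V$, $G$ and $|W\rangle$ only from the $k$ patterns with negative target, taking $\vartheta_l=\pi/2$. Then $s=z=w=0$ and $|W\rangle$ has exactly $k$ quanta. The answer is $-1$ if the output qubit is found in $|1\rangle$.

Fix $t\in(0,1)$, let $\alpha=(1-t)\lambda/[(1-m)\log_2\frac1{1-m}]$, and condition on the targets. As $N\to\infty$, $k/N\to\alpha_-=\alpha(1-m)/2$. Take $L=\lceil2\alpha_-/(\zeta\bar n^2)\rceil$ with $12\sqrt\zeta<\epsilon$. As $m\to1$, we have $\bar n\to0$, $L\to\infty$ and $\gamma=3\sqrt{2\alpha_-}\to0$.

For negative targets, the estimates of Appendix~\ref{appB} apply with $k$ in place of $p$. They bound the error by $5\gamma+8\sqrt\zeta$.

For a positive target $\mu$, use~\eqref{duhamel} with the constant trajectory $\phi=|W\rangle|0\rangle$. The bounds~\eqref{fluct}, \eqref{noise} and~\eqref{cross} hold with the same proofs. Since $c\phi=0$, the integrand is at most $\|O^Tv_\mu\|+5\sqrt{k/(d\bar n^2)}$. By fact (ii), $\|v_\mu\|^2\le3/2$ for all $\mu$ with probability tending to one. Given $\xv^\mu$, the $k$ variables $\sqrt d\;v_l\cdot v_\mu$ are independent and centred, with variance $\|v_\mu\|^2$. Again by (ii), they are sub-Gaussian uniformly in $N$. Bernstein's inequality for their squares~\cite[Theorem 2.8.1]{V} gives $\|V^Tv_\mu\|^2\le2k/d$, except with exponentially small probability. Hence $\|O^Tv_\mu\|\le2\sqrt{k/d}$ for all positive targets, and their error is at most $12\sqrt\zeta$.

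Finally, $\log_2(1/\bar n)=\log_2\frac1{1-m}+O(1)$. By~\eqref{count} the register needs $(2+o(1))\,\alpha_-N\log_2(1/\bar n)=(1-t+o(1))\lambda N$ qubits. So $\alpha$ is achievable for $m$ close to one.\qed

\end{document}
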